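# Own Prices, Smoothness, and the Chance of Learning Rational Expectations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Several perishable goods are traded in an unknown cobweb market with bounded prices and independent, identically distributed shocks. Each producer sees only the price of her own good, but may use a common calendar, unlimited memory and randomization. We determine when such producers can settle on rational price expectations, given that the mean price map lies in a Denjoy–Carleman class of smooth functions. If the class is quasi-analytic, then for any number of goods a single rule makes the forecasts converge almost surely to rational expectations. If it is not, the attainable probability of such convergence, outside a set of dates of density zero, depends on the number of goods. The best guarantee is one for one good and exactly one half for two. For three goods the probability can be positive in every market, but cannot be bounded away from zero. For four or more, every rule fails with probability one in some market of the class.

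Key words: cobweb models, rational expectations, uncoupled learning, fixed point, quasi-analytic class, impossibility theorem.

## 1. INTRODUCTION

There are $N$ goods which take one period to produce and cannot be stored. At date $t$ the producer of good $n$ acts on a price forecast $x_n^t$. A shock $\xi^t$ then occurs, and the market clears at prices $p^t=p(x^t,\xi^t)$. A forecast vector $x$ embodies *rational expectations* if it is a fixed point of the mean price map $f(x):=Ep(x,\xi)$.

Flåm and Kaniovski [4] asked whether producers can in general learn such expectations. They studied the rule

$$x_n^{t+1}=(1-\lambda_t)x_n^t+\lambda_tp_n^t \tag{1}$$

and obtained convergence for one good, for two goods with isolated equilibria and

$$\partial f_n/\partial x_n<1\quad\text{for every } n, \tag{2}$$

and for more goods under stability hypotheses. A notable feature of (1) is that each producer looks only at her own price. We keep that feature, drop the formula, and ask:

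(*) *Does any rule based on own prices bring producers to rational expectations in every smooth market? If not, what chance of success can be guaranteed?*

We measure smoothness by Denjoy–Carleman classes. By success we mean that forecasts converge to a fixed point of $f$, possibly outside a set of dates of density zero. If the class is quasi-analytic, as the real-analytic class is, the answer is yes for every $N$, with no exceptional dates and no assumption on the equilibrium set. For every other Denjoy–Carleman class, and also for the classes of all $C^\infty$ and of all Lipschitz markets, the answer is as follows.

| Goods | Some rule achieves | No rule achieves |
|---|---|---|
| 1 | probability $1$ in every market | |
| 2 | probability at least $1/2$ in every market | a uniform bound above $1/2$ |
| 3 | positive probability in every market | a positive uniform bound |
| 4 or more | | positive probability in every market |

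The last line is the main result. It needs only that the goods split into two sectors, of which the second does not affect prices in the first. The first sector must then select an equilibrium in ignorance of the second. We show that this can prevent the second from ever settling correctly.

The classical obstacles to price adjustment [14], [15] and to uncoupled learning [7], [8] restrict the memory or the form of the process. Moon [11] shows that one particular process, fictitious play, need not converge to a point. Babichenko [1] treats unrestricted payoff-based rules, with pure equilibria of finite games as the target. On the positive side, payoff-based search learns equilibria of generic finite games [5], [6]. Tourky and Yannelis [17] let one statistician see noisy reports from all markets, and obtain convergence when the equilibrium set is totally disconnected. In our setting an equilibrium always exists, memory is unlimited, and success would be almost sure if all prices were public. The obstacle is therefore purely informational. We know of no earlier result that identifies the quasi-analytic threshold or gives the last three lines of the table. The first line is essentially in [4].

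Several tools are borrowed. Signalling through actions is familiar from learning in games. The cross-shaped equilibrium sets in Section 4 go back to Orevkov and Baigger, see [13], [3]. The proof of Theorem 4 adapts the Kumabe–Slaman proof [16] of the Posner–Robinson theorem [12] to a random limit point, and ends with a counting argument in the style of Jockusch and Soare [10]. No computability theory is needed to follow it.

Section 2 fixes the setting. Section 3 constructs rules, Section 4 proves that their guarantees cannot be improved in the senses of the table, and Section 5 concludes.

## 2. ASSUMPTIONS AND PRELIMINARIES

**2.1. Markets.** Forecasts and prices lie in $X=[0,1]^N$, and $|\cdot|$ is the maximum norm. The shocks are independent and identically distributed, and $p(\cdot,\cdot)$ is measurable. Put $h(x):=f(x)-x$. The zero set of a map $g$ is written $Z(g)$, so the rational expectations are the points of $Z(h)$. A market is called Lipschitz, smooth, and so on, when $f$ is.

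**2.2. Rules.** An *own-price rule* specifies each $x_n^t$ as a measurable function of $p_n^0,\dots,p_n^{t-1}$ and of a random seed independent of the shocks. The function may depend on $N$, $n$ and $t$, but not on the market. The negative results allow a seed shared by all producers. The positive ones use at most private lotteries.

**2.3. Smoothness.** Let $1=m_0\le m_1\le\dots$ be log-convex, and put $M_j=j!\,m_j$. The class $C\{M\}$ consists of the smooth maps on a cube that satisfy

$$|\partial^\alpha f|\le AB^{|\alpha|}M_{|\alpha|}\quad\text{for all }\alpha,$$

with constants $A,B$ depending on $f$. It is *quasi-analytic* if

$$\sum_j M_j/M_{j+1}=\infty . \tag{3}$$

The analytic class, $M_j=j!$, satisfies (3). The Gevrey classes, $M_j=(j!)^s$ with $s>1$, do not.

Under (3) we use two facts. The first is the Denjoy–Carleman theorem [9, Theorem 1.3.8], applied along segments: if a member of the class, or a partial derivative of one, has zero Taylor series at some point, then it vanishes identically.

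The second is Łojasiewicz's inequality. If $g\in C\{M\}$ has a zero in the cube, there are $c,\theta>0$ such that

$$\operatorname{dist}(y,Z(g))\le c\,|g(y)|^\theta\quad\text{throughout the cube.} \tag{4}$$

Bierstone and Milman [2, Section 6] prove this, on compact subsets, for scalar quasi-analytic functions on an open set. To get (4), apply their result to $\sum_n g_n(\sin^2u_1,\sin^2u_2,\dots)^2$. This function belongs to the class on the whole space, and the substitution is Lipschitz and maps onto the cube.

When (3) fails, we use the Banach space of smooth maps with finite norm

$$\|\varphi\|:=\sup_\alpha\sup_x|\partial^\alpha\varphi(x)|/M_{|\alpha|}.$$

It contains *bumps*, that is, nonnegative nonzero functions, with arbitrarily small support. Indeed, convolve uniform densities on intervals of lengths $a_0=\eta$ and $a_j=\min\{\eta,2M_{j-1}/M_j\}$. The $k$th derivative of the result is bounded by $2^k/(a_0\cdots a_k)=O(M_k)$ [9, Theorem 1.3.5], and $\sum a_j\to0$ as $\eta\to0$.

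Since $M_iM_j\le M_{i+j}$, products of finite-norm functions in separate variables have finite norm. By summing bumps with small coefficients we get, for any relatively open subset of a cube, a nonnegative function of finite norm that is positive exactly there.

**2.4. The Problem.** A rule *succeeds* on the event that

$$\frac1T\sum_{t<T}|x^t-x^*|\to0\quad\text{for some }x^*\in Z(h). \tag{5}$$

Equivalently, $x^t\to x^*$ outside a set of dates of density zero. The limit may be random.

**2.5. Prices as Signals.** Draw an arc $m\to n$ if $m\ne n$ and $f_n$ depends on $x_m$ somewhere in $X$. Let $A(n)$ consist of $n$ and all producers with a directed path to $n$. A *team* is a strongly connected component $C$ of this graph. Its members have the same set $A=A(n)$, and we call $A'=A\setminus C$ its *upstream*. Note that $h_C$ depends only on $x_A$.

Suppose each producer holds an interval in $[0,1]$, called her *window*, and a message, both from prescribed finite sets. Let $B$ be the product of the windows. An arc $m\to n$ is *$e$-visible* if $h_n$ differs by more than $7e$ at two points of $B$ that differ only in coordinate $m$.

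**Lemma 1.** *(Surveys)* *Given $e>0$ and $k\ge1$, there is an own-price procedure of fixed duration, with all forecasts in $B$, that has the following property. If $h$ is $k$-Lipschitz and every arc is $e$-visible, then with probability at least $1-2^{-k}$ each producer $n$ learns $A(n)$ and, for every $m\in A(n)$:*

*(i) the arcs into $m$, and the window and message of $m$;*

*(ii) a function $\hat h_m$ of $x_{A(m)}$, the same for all recipients, with $|\hat h_m-h_m|\le2e$ on $B$.*

**Proof.** Divide each window into $\lceil k/e\rceil$ equal parts. The producers visit the resulting grid in lexicographic order, for which each needs only her own window. At each grid point they stay for a spell of fixed length, over which producer $n$ averages $p_n^t-x_n^t$.

Suppose that all such averages, here and below, are within $e/2$ of their means. Rounding to multiples of $e$ gives producer $n$ a table of $h_n$ with errors at most $e$. She records an arc $m\to n$ if her table differs by more than $3e$ at some pair of grid points that differ only in coordinate $m$. No false arc is recorded. Every visible arc is, because $h$ varies by at most $e$ over a grid cell.

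For $m$ to send a bit, the producers run through all pairs $y,y'$ of grid points that differ only in coordinate $m$, with one spell for each pair. Producer $m$ uses $y_m$ to send 0 and $y'_m$ to send 1, while the others use the common coordinates. If $m\to n$, then $n$ decodes the bit at the pair that revealed the arc, by choosing the table entry nearer to her average.

A producer's table, incoming arcs, window and message form a record with finitely many possible values. In each of $N$ rounds, every producer in turn sends all records she holds, using a code of fixed length. After that, $n$ holds the records of $A(n)$. Define $\hat h_m$ by the table entry at the nearest grid point, with the grid indices outside $A(m)$ set to zero.

The number of spells does not depend on their length. Hoeffding's inequality and a union bound therefore give the required probability when spells are long enough. □

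A producer who receives inconsistent data takes some fixed default action. In the rules below this almost surely happens only finitely often.

## 3. CONVERGENCE

We begin with the case in which own prices suffice for any number of goods.

**Theorem 1.** *(Convergence in quasi-analytic markets)*

*For each $N$ there is a deterministic own-price rule under which $x^t$ converges almost surely to a fixed point of $f$, in every market that belongs to some quasi-analytic class $C\{M\}$.*

**Proof.** Put $\varepsilon_d(k)=2^{-k^{N+1-d}}$ for $d=0,\dots,N$. For every $\theta>0$ and $d\ge1$,

$$\big(k\,\varepsilon_{d-1}(k)\big)^\theta=o\big(\varepsilon_d(k+1)\big). \tag{6}$$

The rule runs in phases $k=1,2,\dots$ Producer $n$ enters phase $k$ with a centre $c_n^k$, initially 0. Her window is either *full*, namely $[0,1]$, or *narrow*, namely $[c_n^k-2^{-k},c_n^k+2^{-k}]\cap[0,1]$. Initially it is full. The phase consists of a survey with $e=\varepsilon_0(k)$, the centres being the messages.

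A team $C$ with $|A|=d$ then looks for the first grid point $y$ in its windows such that

$$|\hat h_C(y,c^k_{A'})|\le k\,\varepsilon_{d-1}(k). \tag{7}$$

Unless all its windows are full, it also requires $|y-c_C^k|\le\varepsilon_d(k)$. If there is such a $y$, the team makes it the new centre and takes narrow windows. Otherwise it keeps its centre and takes full windows. Only finitely many centres are possible in each phase, as Lemma 1 requires.

We first show that all arcs are visible in late phases. Let $m\to n$. The Taylor series of $\partial_mh_n$ vanishes nowhere. By compactness there are $s$ and $c>0$ with

$$\max_{|\alpha|\le s}|\partial^\alpha\partial_mh_n|\ge c\quad\text{on }X.$$

On a cube $x+r[0,1]^N\subseteq X$ consider $h_n(x+ru)-h_n(x+ru^0)$, where $u^0$ is $u$ with coordinate $m$ set to zero. Its Taylor polynomial of degree $s+1$ in $u$ has a coefficient of size at least $c'r^{s+1}$, and the remainder is $O(r^{s+2})$. All norms on these polynomials are equivalent. So for small $r$ the difference somewhere has size at least $c''r^{s+1}$, uniformly in $x$.

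Take $r=2^{-k}$. For large $k$ every arc is then $\varepsilon_0(k)$-visible, whatever the windows are. By the Borel–Cantelli lemma, almost surely all late surveys deliver what Lemma 1 promises. We work on that event.

We claim, by induction on $d$, that each team eventually keeps narrow windows and that

$$|c_C^k-x_C^*|=O(\varepsilon_d(k)),\qquad h_C(x_A^*)=0,$$

for some limit $x_C^*$. Upstream teams have smaller $d$, so $g:=h_C(\cdot,x^*_{A'})$ is defined. It has a zero by Brouwer's theorem. On the windows of $C$ it differs from $\hat h_C(\cdot,c_{A'}^k)$ by $O(\varepsilon_{d-1}(k))$. Two things follow for large $k$:

- Every grid point within $\varepsilon_0(k)$ of $Z(g)$ satisfies (7).
- Every point satisfying (7) lies within $\varepsilon_d(k+1)/2$ of $Z(g)$, by (4) and (6).

By the first, a late search with full windows succeeds. By the second, after a late success the next windows contain a zero within $\varepsilon_d(k+1)/2$ of the centre. The grid point nearest to that zero meets both requirements of the next search. Hence all sufficiently late searches succeed, with steps at most $\varepsilon_d(k)$. Since $\sum_{l\ge k}\varepsilon_d(l)\le2\varepsilon_d(k)$, the claim follows.

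In late phases every forecast is within $2^{-k}$ of its centre. Thus $x^t\to x^*\in Z(h)$. □

Without (4), a team cannot tell how far it is from its limit. With few goods the missing information can be guessed.

**Theorem 2.** *(Lipschitz markets with at most three goods)*

*There are own-price rules whose probability of success (5), in every Lipschitz market, is one if $N=1$, at least $1/2$ if $N=2$, and positive if $N=3$.*

**Proof.** Phase $k$ starts with a survey using full windows and $e=2^{-k}$. Each producer then rests at a point $c_n^k$, for so long that the dates of all surveys have density zero. Almost surely all late surveys are correct. It suffices to make $c^k$ converge to a zero of $h$. The coin tosses introduced below are sent as messages, so each team can reproduce the choices of its upstream.

Consider a team whose upstream choices converge to $x^*_{A'}$. Put

$$g=h_C(\cdot,x^*_{A'}),\qquad g_k=\hat h_C(\cdot,c^k_{A'}).$$

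Then $g_k\to g$ uniformly. Suppose the team also has numbers $\rho_k\to0$ with $|c_{A'}^k-x_{A'}^*|\le\rho_k$ eventually. If the upstream is empty, take $\rho_k=0$. Then $\delta_k:=(\rho_k+2^{-k})^{1/2}$ tends to zero and eventually bounds $|g_k-g|$. The team proceeds in one of two ways.

*A team with several members* fixes a continuous surjection $\gamma:[0,1]\to[0,1]^C$ and chooses $\gamma(s_k)$, where

$$s_k=\inf\{s:|g_k(\gamma(s))|\le\delta_k\}.$$

(It takes $s_k=0$ if the set is empty.) Let $s^*$ be the first zero of $g\circ\gamma$. Eventually $s_k\le s^*$. Also $|g\circ\gamma|$ is bounded away from zero on $[0,s]$ for each $s<s^*$. Hence $s_k\to s^*$.

*A team with one member* bisects $[0,1]$ at most $k$ times. She keeps the right half if $g_k>\delta_k$ at the midpoint, keeps the left half if $g_k<-\delta_k$ there, and otherwise stops. She chooses the midpoint of her last interval, whose length we call $\ell_k$.

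Since $g(0)\ge0\ge g(1)$, exact bisection of $g$ either hits a zero or continues forever towards one. In late phases she follows an initial part of the exact bisection, and she eventually carries out each of its steps. So her choices converge to a zero $x_n^*$, in one of two modes:

- (a) $c_n^k=x_n^*$ eventually;
- (b) $\ell_k\to0$, and $|c_n^k-x_n^*|\le\ell_k$ eventually.

A team whose upstream consists of one-member teams guesses the mode of each, once and for all, by a fair coin. It uses the error bound $0$ for (a) and $\ell_k$ for (b), and lets $\rho_k$ be the largest of these bounds. If all guesses are right, the rule succeeds. No guess is needed when $N=1$, and at most one when $N=2$.

For $N=3$ one configuration remains: a single producer whose upstream is a team of two. She draws once from a lottery giving positive probability to each dyadic point of $[0,1]$ and to one extra outcome. If she draws a point, she rests there. On the extra outcome she performs $k$ bisections according to the sign of $g_k$.

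If $g$ has a dyadic zero, she draws it with positive probability. If not, the sign of $g_k$ at each dyadic point is eventually correct, and the extra outcome yields convergence to a zero. □

If all prices were public, every producer could tabulate all of $h$, and all could act as one team. The choice $\gamma(s_k)$ would then succeed almost surely in every Lipschitz market, for every $N$.

## 4. NON-CONVERGENCE

Throughout this section (3) fails and an own-price rule is fixed. Given $f$, we let $\xi$ be uniform on $[0,1]^N$ and take $p_n=1$ if $\xi_n\le f_n(x)$, and $p_n=0$ otherwise.

Run two such markets with the same seed and shocks. If their mean maps differ by at most $\eta$, their first $T$ price vectors agree except with probability at most $NT\eta$. Hence *the probability of any event with a finite horizon is continuous in $h$.*

We use markets with two sectors, $x=(a,b)$, of the form

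$$h(a,b)=\big(g(a),\Phi(a,b)\big).$$

Let $(a^t,b^t)$ be the average of $x^0,\dots,x^t$. Success implies that $(a^t,b^t)$ converges to a zero of $h$. Define

$$\mu_g(Y):=P(a^t\text{ converges to a point of }Y).$$

*This measure does not depend on $\Phi$.* That is the only use we make of the restriction to own prices. Finally, put

$$E_T^r:=\{|b^t-b^{t'}|\le r\text{ for all }t,t'\ge T\},\qquad\sigma_T^r(g,\Phi):=P(E_T^r).$$

These events increase with $T$, and their union contains the event that $b^t$ converges. As an infimum of finite-horizon probabilities, $\sigma_T^r$ is upper semicontinuous.

For a compact interval $J\subset(0,1)$, fix a function $u_J$ of finite norm that is positive to the left of $J$, zero on $J$, and negative to the right. Let $I=[1/3,2/3]$.

**Theorem 3.** *(Two goods)*

*Suppose $C\{M\}$ is not quasi-analytic and $N=2$. If an own-price rule succeeds with probability at least $\pi$ in every market of the class, then $\pi\le1/2$.*

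**Proof.** Let $\mathcal M$ be the set of pairs $h=(g,\Phi)$ of finite norm for which $f$ maps $X$ into its interior. It is open in a Banach space. Fix $c_0>0$ so small that $(c_0u_I(a),c_0u_I(b))$ lies in $\mathcal M$.

Let $\mathcal F_0$ consist of the pairs in $\mathcal M$ for which there is a nondegenerate compact interval $J\subset(0,1)$ such that:

- $g\ge0$ to the left of $J$, $g=0$ on $J$, and $g\le0$ to the right;
- $\Phi(a,\cdot)=c_0u_I$ for all $a\in J$.

Its closure $\mathcal F$ in $\mathcal M$ is a nonempty Baire space.

Fix $\varepsilon>0$. Choose more than $1/\varepsilon$ disjoint compact intervals $I_e\subset I$, and $r>0$ less than half the smallest distance between them. The closed sets $\{\sigma_T^r\ge\pi-\varepsilon\}$, $T=1,2,\dots$, cover $\mathcal F$. So one of them contains a relative neighbourhood $O$ of some $(g,\Phi)\in\mathcal F_0$. After adding a small positive multiple of $u_J$ to $g$, we may assume that $Z(g)=J$.

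Choose a nondegenerate compact interval $J'\subset J$ with $\mu_g(J')<\varepsilon$. Choose $e$ such that

$$P\big(\operatorname{dist}(b^T,I_e)\le r\big)<\varepsilon. \tag{8}$$

Now add $c\,\chi(a)u_{I_e}(b)$ to $\Phi$, where $\chi\ge0$ has finite norm and vanishes exactly on $J'$. For small $c>0$ the new market belongs to $\mathcal F_0$, with interval $J'$. It also lies in $O$ and still satisfies (8).

Each of its equilibria has $a\in J'$ or $b\in I_e$. Success therefore requires that $\lim a^t\in J'$, or that the event in (8) occurs, or that $E_T^r$ fails. Thus

$$\pi\le\varepsilon+\varepsilon+(1-\pi+\varepsilon).$$

Let $\varepsilon\to0$. □

With two goods in the first sector, a perturbation of this kind can be made infinitely often in one market. We need some plane geometry.

Let $n_j=j+1$, $q_1=3$ and $q_{j+1}=3n_jq_j$. A *pin* is a pair $(j,e)$ consisting of a *level* $j\ge1$ and a *digit* $e\in\{0,\dots,n_j-1\}$. It determines the compact set

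$$D_{j,e}=\Big\{s\in I:\ q_js\bmod1\in\Big[\frac{3e+1}{3n_j},\frac{3e+2}{3n_j}\Big]\Big\}.$$

Sets with the same level and different digits are at least $2/q_{j+1}$ apart.

A *list* $\lambda$ is a finite sequence of pins with distinct levels. Let $D_\lambda$ be the intersection of $I$ with their sets. It has nonempty interior, because the pins prescribe different places in a mixed-radix expansion. Define the *cross*

$$K_\lambda=(D_\lambda\times I)\cup(I\times D_\lambda).$$

A *chain* is a finite or infinite sequence of lists, each equal to or extending its predecessor.

**Lemma 2.** *(Fields that vanish on crosses)* *There are maps $v_\lambda:[0,1]^2\to R^2$ of finite norm such that, for every chain $(\lambda_i)$ and every pointwise convergent sum with coefficients $c_i\ge0$,*

$$Z\Big(\sum_ic_iv_{\lambda_i}\Big)=\bigcap_{i:\,c_i>0}K_{\lambda_i}. \tag{9}$$

*Moreover, $x+c\,v_\emptyset(x)$ maps the square into its interior for small $c>0$.*

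**Proof.** The set $W_\lambda=(D_\lambda^\circ\times I^\circ)\cup(I^\circ\times D_\lambda^\circ)$, where $\circ$ denotes interior, is nonempty, open and connected. We define continuous fields $F_\lambda$, each with a single zero, which lies in $W_\lambda$.

Start with $F_\emptyset(x)=(\frac12,\frac12)-x$. If $\lambda'$ extends $\lambda$ by one pin, put $F_{\lambda'}=F_\lambda\circ\tau$. Here $\tau$ is a homeomorphism that is the identity outside $W_\lambda$ and takes some point of $W_{\lambda'}\subseteq W_\lambda$ to the zero of $F_\lambda$. It exists because $W_\lambda$ is open and connected. Every extension $\lambda'$ of $\lambda$ then has $F_{\lambda'}=F_\lambda$ outside $K_\lambda$.

Cover the complement of $K_\lambda$ by countably many sets $\{\beta_i>0\}$. Each $\beta_i$ is a bump supported off $K_\lambda$, in so small a neighbourhood of a point $y_i$ that $\langle F_\lambda(y_i),F_\lambda\rangle>0$ there. Let $v_\lambda$ be a sum of the fields $\beta_iF_\lambda(y_i)$ with small positive coefficients. Then $v_\lambda=0$ on $K_\lambda$, and $\langle v_\lambda,F_\lambda\rangle>0$ elsewhere.

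If $x\notin K_{\lambda_i}$, every $v_{\lambda_l}(x)$ in the chain is either zero or has positive inner product with $F_{\lambda_i}(x)$, and the latter holds for $l=i$. This gives (9). If the supports have diameter less than $1/2$, then $v_\emptyset$ points strictly inward on each side of the square, which gives the last assertion. □

The next lemma supplies the first sector. Its equilibrium set can be shrunk to a null set by arbitrarily small perturbations, without losing any one of countably many closed properties.

**Lemma 3.** *(Choice of the first sector)* *Let $g_0=c_0v_\emptyset$ with $c_0>0$. Let $\mathcal G_0,\mathcal G_1,\dots$ be closed subsets of the ball $\|g-g_0\|\le\eta_0$, where $\eta_0>0$. This ball contains a field $g$ with the following property. Whenever $g\in\mathcal G_l$ and $\mu$ is a finite measure on the square, there are a compact set $Y\subseteq Z(g)$ with $\mu(Y)=0$ and fields $g^m\in\mathcal G_l$ such that $g^m\to g$ and $Z(g^m)=Y$.*

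**Proof.** We construct states $(g_l,\lambda_l,R_l,\eta_l)$, starting from $(g_0,\emptyset,\emptyset,\eta_0)$. Here $R_l$ is a finite set of reserved levels, none of which occurs in $\lambda_l$. A *continuation* of state $l$ is a field

$$g_l+\sum_ic_iv_{\kappa_i},\qquad c_i>0,\quad\sum_ic_i\|v_{\kappa_i}\|<\eta_l,$$

where $\lambda_l,\kappa_1,\kappa_2,\dots$ is a chain that uses no level in $R_l$. The sum may be empty, finite or infinite.

If some finite continuation lies outside $\mathcal G_l$, let it be $g_{l+1}$, and let $\lambda_{l+1}$ be the last list of its chain. Take $\eta_{l+1}>0$ smaller than the distance from $g_{l+1}$ to $\mathcal G_l$, and smaller than half the unused part of $\eta_l$.

Otherwise all continuations lie in the closed set $\mathcal G_l$. In that case keep the field and the list, and halve $\eta_l$. In both cases, form $R_{l+1}$ by reserving one further level that does not occur in $\lambda_{l+1}$.

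The limit $g$ of the $g_l$ is a continuation of every state. Suppose $g\in\mathcal G_l$. Then the second case occurred at step $l$, so all continuations of state $l$ lie in $\mathcal G_l$.

Choose a digit for every level outside $R_l$, in agreement with all pins in the lists $\lambda_m$. Let $D$ be the intersection of the corresponding sets $D_{j,e}$. Infinitely many levels were reserved after step $l$, so there are uncountably many choices, and they give pairwise disjoint sets $D$. One of these sets is therefore null for both marginals of $\mu$. Fix it, and put

$$Y=(D\times I)\cup(I\times D).$$

Then $\mu(Y)=0$, and $Y\subseteq Z(g)$ by (9).

For $m\ge l$, extend $\lambda_m$ by the remaining chosen pins, one at a time. Add the corresponding fields to $g_m$, with positive coefficients so small that the result $g^m$ is a continuation of state $l$ and $\|g^m-g_m\|<2^{-m}$. Then $g^m\in\mathcal G_l$ and $g^m\to g$. By (9), $Z(g^m)=Y$. □

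**Theorem 4.** *(Three or more goods)*

*Suppose $C\{M\}$ is not quasi-analytic, and let any own-price rule be given.*

*(i) If $N=3$, then for every $\varepsilon>0$ there is a market of the class in which the rule succeeds with probability less than $\varepsilon$.*

*(ii) If $N\ge4$, there is a market of the class in which the rule succeeds with probability zero.*

**Proof.** Goods beyond the fourth can be given constant prices and no influence, so let $N$ be 3 or 4. The first sector has two goods.

*Step 1: Preparations.* For an integer $L\ge1$, let *block $L$* consist of the levels $L,\dots,2L-1$, and put $r_L=1/(2q_{2L})$. Within a block, levels will be pinned in increasing order.

If $N=4$, we use the disjoint blocks $L=1,2,4,\dots$ and put $w_\lambda=v_\lambda$.

If $N=3$, we use a single block with $3/L<\varepsilon$, and only lists that pin its levels in order. Put $J_\emptyset=I$. When a pin $(j,e)$ is appended to $\lambda$, let the new interval be the first component of $D_{j,e}$ inside $J_\lambda$. Such a component exists because $J_\lambda$ contains a full period cell of $D_{j,e}$. Put $w_\lambda=u_{J_\lambda}$. Then (9) holds with $w_\lambda$ and $J_\lambda$ in place of $v_\lambda$ and $K_\lambda$.

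In both cases let $S_{j,e}$ be the set of points $b$ having some coordinate in $D_{j,e}$. If $\lambda$ contains $(j,e)$, then $Z(w_\lambda)\subseteq S_{j,e}$. For a level $j$ in block $L$, each point is within $r_L$ of at most two of the $n_j>L$ sets $S_{j,e}$. So in any market, and for any $T$, some digit $e$ satisfies

$$P\big(\operatorname{dist}(b^T,S_{j,e})\le r_L\big)<2/L. \tag{10}$$

Put $g_0=c_0v_\emptyset$ and $\Phi_0(a,b)=c_0w_\emptyset(b)$. Choose $c_0>0$, and then a rational $\eta_0>0$, so small that every pair with $\|g-g_0\|\le\eta_0$ and $\|\Phi-\Phi_0\|\le\eta_0$ defines a map $f:X\to X$.

Fix a countable family of bumps $\beta(a)$ such that every neighbourhood of every point of the square supports one that is positive at that point. Let $\mathcal D$ be the countable set of finite rational combinations of the products $\beta(a)w_\lambda(b)$. We say that $\psi\in\mathcal D$ *avoids* a compact set $Y$ if $\psi(a,\cdot)=0$ for all $a$ in a neighbourhood of $Y$.

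*Step 2: The first sector.* Consider the countably many tuples $(\Phi,\eta,T,L,s)$ with $\Phi\in\Phi_0+\mathcal D$, with $\eta>0$ and $s$ rational, and with $\|\Phi-\Phi_0\|+\eta\le\eta_0$. For each tuple, let $\mathcal G$ be the set of fields $g$ with $\|g-g_0\|\le\eta_0$ such that

$$\sigma_T^{r_L}(g,\Phi+\psi)\ge s\quad\text{for all }\psi\in\mathcal D\text{ that avoid }Z(g)\text{ and have }\|\psi\|<\eta.$$

This set is closed. Indeed, if $g^m\to g$ and $\psi$ avoids $Z(g)$, then $\psi$ avoids $Z(g^m)$ for large $m$, and $\sigma_T^{r_L}$ is upper semicontinuous.

Apply Lemma 3 to these sets. From now on $g$ is the resulting field, and $\mu:=\mu_g$. For every tuple one of the following alternatives holds.

- **(A)** Some $\psi\in\mathcal D$ with $\|\psi\|<\eta$ avoids $Z(g)$ and has $\sigma_T^{r_L}(g,\Phi+\psi)<s$.
- **(B)** There is a compact $\mu$-null set $Y'\subseteq Z(g)$ such that $\sigma_T^{r_L}(g,\Phi+\psi)\ge s$ for every $\psi\in\mathcal D$ with $\|\psi\|<\eta$ that avoids $Y'$.

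If $g\notin\mathcal G$, we have (A). If $g\in\mathcal G$, take $Y'$ and $g^m$ from the lemma. Each $\psi$ as in (B) satisfies $\sigma_T^{r_L}(g^m,\Phi+\psi)\ge s$, and upper semicontinuity gives (B).

*Step 3: The second sector.* We update a state $(\Phi,\eta,Y,\lambda)$, starting from $(\Phi_0,\eta_0,\emptyset,\emptyset)$. The set $Y$ only grows, and it is always a compact $\mu$-null subset of $Z(g)$.

Every addition to $\Phi$ will be some $\psi\in\mathcal D$ that avoids the current $Y$ and has $\|\psi\|<\eta$. After it, $\eta$ is replaced by a positive rational below $(\eta-\|\psi\|)/2$. We may also reduce $\eta$ at any time. The fields therefore converge in norm to some $\Phi^*$, and the *final market* is $(g,\Phi^*)$.

Seen from any state, $\Phi^*$ is a limit of fields $\Phi+\psi$, where $\psi\in\mathcal D$ avoids $Y$ and $\|\psi\|<\eta$. Consequently:

- The inequality in (B) holds in the final market once $Y'$ has been added to $Y$.
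- A strict inequality as in (A) or (10) holds in the final market once it holds in the current one and $\eta$ has been reduced enough.

Enumerate the pairs $(L,T)$, for the blocks in use, so that each pair occurs infinitely often. At stage $i$ take the next pair, and let $l$ be the number of levels of block $L$ pinned so far. If $l<L$, apply Step 2 to the current $\Phi$ and $\eta$, with $s=(l+1)/L$.

- In case (A), add $\psi$ and make its strict inequality hold in the final market.
- Otherwise (B) holds. Add $Y'$ to $Y$. For $j=L+l$, choose a digit $e$ satisfying (10) in the current market, make (10) hold in the final market, and append $(j,e)$ to $\lambda$.

End every stage, including those with $l=L$, by adding $c_i\chi_i(a)w_\lambda(b)$. Here $c_i$ is a small positive rational, and $\chi_i$ is a finite sum of our bumps, with supports disjoint from $Y$, such that $\mu\{\chi_i=0\}<2^{-i}$. This is possible because $Y$ is compact and $\mu$-null.

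*Step 4: The probability of success.* All probabilities now refer to the final market. The additions from case (A) vanish when $a\in Z(g)$. For such $a$,

$$\Phi^*(a,\cdot)=c_0w_\emptyset+\sum_{i\ge1}c_i\chi_i(a)w_{\lambda_i},$$

where $\lambda_i$ is the list at the end of stage $i$. By the Borel–Cantelli lemma, $\mu$-almost every $a$ has $\chi_i(a)>0$ for all large $i$. Recall that $\mu$ is the law of $\lim a^t$ in the final market too. By (9), outside a null event, success implies that $b^t$ converges to a point lying in $S_{j,e}$ for every pin $(j,e)$ ever appended.

Fix a block $L$, and let $l$ be the final number of its pinned levels. We have

$$P\Big(\bigcup_TE_T^{r_L}\Big)\le\frac{l+1}{L}. \tag{11}$$

This is trivial if $l=L$. If $l<L$, each pair $(L,T)$ recurs after the block has received all its pins, and case (A) must then occur.

If $l=0$, then (11) bounds the probability of success by $1/L$. Otherwise let $(j,e)$ be the last pin of the block, appended while treating the pair $(L,T)$. Case (B) gave $P(E_T^{r_L})\ge l/L$. By (11), the probability that $b^t$ converges while $E_T^{r_L}$ fails is at most $1/L$.

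On $E_T^{r_L}$, a limit in $S_{j,e}$ forces $\operatorname{dist}(b^T,S_{j,e})\le r_L$. By (10) this has probability less than $2/L$.

So the probability of success is at most $3/L$. This proves (i). When $N=4$, the bound holds for $L=1,2,4,\dots$ in the same market, which proves (ii). □

Theorems 1, 3 and 4 together give the exact smoothness requirement.

**Corollary 1.** *Let $N\ge2$. An own-price rule whose forecasts converge almost surely to rational expectations in every market of class $C\{M\}$ exists if and only if $\sum_jM_j/M_{j+1}=\infty$.* □

The own-price condition (2) does not remove the obstacle.

**Corollary 2.** *Suppose $C\{M\}$ is not quasi-analytic, and admit only markets of this class that satisfy (2). With four goods, no own-price rule guarantees a probability of success above $1/2$. With eight goods, every own-price rule succeeds with probability zero in some such market.*

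**Proof.** Given a market with $N$ goods, form one with $2N$ goods and forecasts $(y,x)$, in which the prices are $(p(x,\xi),y)$. No good's price depends on its own forecast, so (2) holds. The equilibria are the points $(x^*,x^*)$ with $x^*\in Z(h)$.

Producer $n$ of the original market can simulate both producers $n$ and $N+n$ of the new one, acting on the forecast $x_n$. Thus any own-price rule for $2N$ goods induces one for $N$ goods, which succeeds whenever the former does. Apply Theorems 3 and 4. □

## 5. CONCLUDING REMARKS

For one good, the averaging rule of Flåm and Kaniovski needs nothing beyond own prices. For several goods, no improvement of that rule can work in all smooth markets while using the same information. The proofs in Section 4 even allow the first sector to pool its observations and the second to see every price. They also apply unchanged if the averages $(a^t,b^t)$ are replaced by any estimates that the two sectors compute from their respective observations.

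The results have limits. The rules of Section 3 establish what is possible, but they are slow and require an agreed protocol. The negative results exploit price noise and continua of equilibria. They do not say that failure is typical, or that forecast errors remain large, since forecasts might approach the equilibrium set without settling on a point of it.
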